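# A square-root law for communicating the sum of sources over a network

Claude

*Autonomous unpublished manuscript*

*Abstract*—We consider directed acyclic networks in which every terminal wants the sum of the sources. Connectivity is known not to guarantee rate one, and the achievable rate can depend strongly on the characteristic of the field. We prove a guarantee that holds on every acyclic topology and over every field. If a network of unit-capacity edges can route flow at rate $\lambda\le 1$ between all source-terminal pairs simultaneously, then a vector linear code communicates the sum at rate $\Omega(\sqrt\lambda/\log^2(2/\lambda))$. The bound does not depend on the size of the network, and it extends to arbitrary linear demands. Over every finite field it is optimal in the worst case up to the logarithmic factor, even for nonlinear codes. For networks with $n$ sources, $n$ terminals, $n^{1+o(1)}$ edges and source-terminal distances $n^{o(1)}$, we deduce that $n^{3/2+o(1)}$ transmissions per sum suffice. We show that the exponent $3/2$ is optimal over finite fields, and that codes without cancellation may need $n^{2-o(1)}$ transmissions.

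## I. INTRODUCTION

The multicast theorem of Ahlswede et al. [1] reduces a coding problem to a flow problem: a source can multicast at any rate at which it can route to each terminal separately. Linear codes suffice for this [2], [3].

No comparable theorem is available when $n$ terminals want the sum of $m$ sources. Ramamoorthy [4] showed that connectivity gives rate one if $\min\{m,n\}\le2$. Rai, Dey and Karandikar [5] and, independently, Ramamoorthy and Langberg [6] showed that this fails for $m=n=3$. The paper [5] also constructed networks that are linearly solvable only in a prescribed finite set of characteristics. It asked for a necessary and sufficient condition for solvability, in both zero and positive characteristic.

Shenvi and Dey [7] settled the case $m=n=3$. In general, sum-networks simulate arbitrary communication networks [8], whose solvability is undecidable [9]. Their capacity can be arbitrarily small at a given min-cut and can vary greatly with the characteristic [10], [11]. It is therefore natural to ask how much a flow condition can guarantee.

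For arbitrary $m$ and $n$, the only general guarantees that we know of are of two kinds. The first comes from routing, possibly with addition of partial sums along the way. The second consists of the bounds $2/\min\{m,n\}$ and $\text{min-cut}/\min\{m,n\}$ of Rai, Dey and Shenvi [12]. General linear demands have mostly been studied with one terminal, e.g., [13], [14].

In this paper, we show that coding reduces the load of a routing to roughly its square root, on all edges at once. Suppose that one unit of flow is routed between each connected source-terminal pair of an acyclic network, with load at most $c_e$ on edge $e$, where $c_e\geq1$. Then, over any field, the terminals can compute any linear functions of the sources connected to them with $O(\sqrt{c_e}\log^2(2c_e))$ symbols per computation on edge $e$. This is a sufficient condition for solvability that can be checked by linear programming. We show that no smaller power of the load suffices. We also construct networks on which the theorem gives rate $n^{-1/2-o(1)}$, while both kinds of earlier guarantee give at most $n^{-1+o(1)}$.

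The closest precedent that we know of concerns a single bottleneck. A graph with $c$ edges can be coloured with $O(\sqrt c)$ colours, and colouring an interference graph gives an index code [15]. Our code also borrows meeting points on shortest paths from hub labeling [16], hashing into sums from sketching [17], and the reversal of linear codes from [18]. The lower-bound examples adapt constructions from [10], [11], [19]–[21], as indicated where they appear.

Section II describes the model. Section III contains the results and proofs, and Section IV discusses what remains open.

## II. SYSTEM MODEL

A network is a finite directed acyclic graph $G=(V,E)$, with parallel edges allowed, and with disjoint sets of sources and terminals. Sources have no incoming edges, and terminals have no outgoing edges. Let $\mathcal A$ be the set of source-terminal pairs $(s,t)$ such that there is a path from $s$ to $t$.

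The alphabet is a field $F$, finite or infinite. A *demand* is a matrix $H$ over $F$ with $H_{t,s}=0$ whenever $(s,t)\notin\mathcal A$. This restriction is clearly necessary. In a *sum-network*, every pair is connected and every entry of $H$ is $1$. Multiple unicast is the case where $H$ is an identity matrix.

Let $B=(B_e)_{e\in E}$. In a *$(k,B)$ code* for $H$, each source $s$ holds a vector $X_s\in F^k$. Each edge $e$ carries a vector in $F^{B_e}$ computed from the data available at its tail. Each terminal $t$ recovers $\sum_s H_{t,s}X_s$ for all values of the sources. The code is *linear* if all its operations are $F$-linear. When the edges have unit capacity, its *rate* is $k/\max_e B_e$. Its *traffic* is $\sum_eB_e/k$.

A code is *cancellation-free* if it is linear over $\mathbb R$ and all its local coefficients are nonnegative. This class includes routing. It also includes every scheme that only copies partial sums and adds partial sums with no common term.

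A *routing* sends one unit of flow from $s$ to $t$ for each $(s,t)\in\mathcal A$, possibly split over several paths. The *load* $c_e$ is the total flow on $e$. The *routing rate* $\lambda$ is the maximum of $1/\max_e c_e$ over all routings. It is the value of a concurrent flow problem.

## III. RESULTS

Any demand can be met by routing the product $H_{t,s}X_s$ from $s$ to $t$ for each pair, which uses $c_e$ symbols on edge $e$. If all paths from $m$ sources to $n$ terminals cross one bottleneck, then its load is $mn$, although $\min\{m,n\}\le\sqrt{mn}$ symbols on it suffice. Our main result says that a similar saving is always possible.

Define

$$f(c)=\begin{cases}16c,&0\le c\le1,\\ \sqrt c\,(4+\ln c)^2,&c\ge1.\end{cases}$$

For $c>1$ and $L=4+\ln c$, we have $f'(c)=(L^2/2+2L)c^{-1/2}$ and $f''(c)=(2-L^2/4)c^{-3/2}<0$. Both one-sided derivatives at $1$ equal $16$. So $f$ is increasing, differentiable and concave.

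*Theorem 1:* Suppose that a directed acyclic network has a routing with loads $(c_e)$. For every field $F$ and every demand $H$ over $F$, there is a linear $(k,B)$ code for $H$, for some $k$, with

$$B_e\le 140\,f(c_e)\,k\qquad\text{for every }e\in E.$$

The code has a forward part, which hashes source symbols into sums, and a backward part of the same kind built from the terminals. Each pair in $\mathcal A$ is given one coefficient joining the two parts. The transfer matrix is linear in these coefficients, and we show that this linear dependence is invertible.

### A. Isolating pairs on shortest paths

In this subsection and the next, fix positive integer edge lengths $w_e$ under which distinct paths have distinct lengths. Let $\pi_p$ be the shortest path for $p\in\mathcal A$. Subpaths of shortest paths are shortest, so the following holds.

**(P)** If two of these paths both visit nodes $u$ and $v$, then they coincide between $u$ and $v$.

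A *forward scheme* assigns a finite set of *slots* to each edge. The *inputs* of a node are the slots of its incoming edges; a source has a single input, representing its symbol. For each edge $e$, the scheme also specifies a partial map from the inputs of $tail(e)$ to the slots of $e$. Applying these maps along a path from a source to a node $v$, we either *reach* an input of $v$ or are *dropped* where a map is undefined.

A *backward scheme* is a forward scheme of the reversed network. Its inputs at $v$ are called the *outputs* of $v$. They are the backward slots of the edges leaving $v$, or the decoded symbol if $v$ is a terminal. A path from $v$ to a terminal, traced backwards, reaches at most one output of $v$.

Let $p\in P\subseteq\mathcal A$. A forward and a backward scheme together *isolate $p$ in $P$* if there are a node $v$, an input $\sigma$ of $v$ and an output $\tau$ of $v$ with the following property. Among the paths $\pi_{p'}$ with $p'\in P$, the path $\pi_p$ and no other passes through $v$ and reaches both $\sigma$ and $\tau$.

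For an integer $c\ge1$, let $j(c)$ be the integer $j$ with $4^{j-1}\le c<4^j$. Put $j(0)=0$.

*Lemma 2:* Let $P\subseteq\mathcal A$, and let $c_e$ be the number of $p\in P$ with $e\in\pi_p$. There is a random finite family of pairs of schemes such that:

1. the total number of slots on each edge $e$ is at most $76\,j(c_e)^2\sqrt{c_e}$;
2. each $p\in P$ is isolated in $P$ by some member of the family with probability at least $1/2$.

**Proof:** We ignore the edges with $c_e=0$.

*Step 1: hubs and classes.* Let $e_1,\dots,e_r$ be the edges of $\pi_p$. Among the pairs of $P$ whose paths use $e_i$, let $\alpha_i$ count those with the same source as $p$, and let $\beta_i$ count those with the same terminal. By (P), $\alpha_i$ is nonincreasing and $\beta_i$ is nondecreasing. So there is an $a\in\{0,\dots,r\}$ such that $\alpha_i\ge\beta_i$ exactly when $i\le a$.

The *hub* of $p$ is the node reached after $a$ edges. Put $g=\max\{\beta_a,\alpha_{a+1}\}$, where $\beta_0=\alpha_{r+1}=1$. Monotonicity gives

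$$\beta_i\le g\le\alpha_i\quad(i\le a),\qquad\qquad \alpha_i\le g\le\beta_i\quad(i>a).\tag{1}$$

The *class* of $p$ is the number $\gamma\in\{1,2,4,\dots\}$ with $\gamma\le g<2\gamma$. We construct one pair of schemes for each class that occurs.

*Step 2: the schemes for class $\gamma$.* Call $e$ *wide* if $c_e>\gamma^2$, and *narrow* otherwise. Call $j(c_e)$ the *scale* of $e$. For an edge of scale $j$, let $Q_e$ be the least power of two that is at least $9j2^j$. Different scales give different values of $Q_e$. Choose independent shifts $r_e$, each uniform on $\{0,\dots,Q-1\}$, where $Q=\max_eQ_e$.

We build the forward scheme in topological order and give each input an integer label. The input of a source has label $0$.

- A wide edge $e$ has slots $0,\dots,Q_e-1$. An input with label $L$ is mapped to slot $L\bmod Q_e$. Slot $i$ has label $i+r_e$.
- For a narrow edge $e$, consider the inputs of $tail(e)$ reached by those paths of class $\gamma$ that use $e$ before their hub. Each such input is mapped to a slot of its own. If the input has label $L$, the slot has label $L+r_e$. All other inputs are dropped.

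A path of class $\gamma$ is thus never dropped before its hub.

A narrow edge has at most $c_e/\gamma$ slots. Indeed, by (1), the source of each path considered in the second rule starts at least $\gamma$ of the $c_e$ paths through $e$. By (P), paths through $e$ from the same source reach the same input of $tail(e)$.

Construct the backward scheme in the same way in the reversed network, with the same hubs and independent shifts. Since (1) is symmetric, the same statements hold for it.

We now count the slots on an edge with load $c$ and scale $j$. The edge is wide for at most $j$ classes, and $Q_e<18j2^j\le36j\sqrt c$. The classes for which it is narrow contribute at most $\sum_{\gamma\ge\sqrt c}c/\gamma\le2\sqrt c$ slots in each direction. The total is at most $2(36j^2+2)\sqrt c\le76j^2\sqrt c$.

*Step 3: the probability of merging.* Fix $p$ of class $\gamma$ with hub $v$. Let $p'\in P$ have a different source, and suppose that $\pi_{p'}$ passes through $v$. Let $x(p')$ be the least $Q_e$ over the wide edges that the two paths share before $v$, or $\infty$ if there is none. We claim that

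$$\Pr[\pi_p\text{ and }\pi_{p'}\text{ reach the same input of }v]\le 1/x(p').\tag{2}$$

Let $u$ be the first common node of the paths. They enter $u$ on different edges, and they coincide from $u$ to $v$. Narrow edges never merge distinct inputs, which settles the case $x(p')=\infty$.

Otherwise write $x=x(p')$. The paths can merge only on a common wide edge $e$ before $v$, and only if their labels there are congruent modulo $Q_e$. Every such $Q_e$ is a multiple of $x$. Hence every common edge $e$ before $v$ changes both labels by $r_e$ modulo $x$, and the labels must already be congruent modulo $x$ at $u$.

Compute the labels along each path by the two rules of Step 2, ignoring drops. Let $e_0$ be the edge on which $\pi_p$ enters $u$. The difference of the labels at $u$ is $r_{e_0}$ plus a quantity independent of $r_{e_0}$. So it is uniform modulo $x$, which proves (2).

Next, suppose that $x(p')$ is attained at scale $j$. By (P), $\pi_{p'}$ uses the last wide edge of scale $j$ on $\pi_p$ before $v$. Fewer than $4^j$ paths use that edge. Therefore

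$$\sum_{p'}\frac1{x(p')^2}\le\sum_{j\ge1}\frac{4^j}{(9j2^j)^2}<\frac2{81}.\tag{3}$$

For a pair $p'$ through $v$ with a different terminal, define $y(p')$ in the same way from the wide edges shared after $v$. The analogues of (2) and (3) hold for outputs.

*Step 4: isolation.* Say that $p'\ne p$ *collides* with $p$ if its path passes through $v$ and reaches the same input and the same output as $\pi_p$.

Suppose that $p'$ has the same terminal as $p$, and so a different source. A collision requires that $v$ is not a source and that $\pi_{p'}$ uses the edge of $\pi_p$ entering $v$. By (1), there are fewer than $2\gamma$ such pairs. Every wide edge has $Q_e>9\sqrt{c_e}>9\gamma$. By (2), the expected number of these collisions is at most $2/9$. The same bound holds for the pairs with the same source as $p$.

For the remaining pairs, we use the independence of the two schemes. By (2) and (3), their expected number of collisions is at most

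$$\sum_{p'}\frac1{x(p')y(p')}\le\frac12\sum_{p'}\left(\frac1{x(p')^2}+\frac1{y(p')^2}\right)<\frac2{81}.$$

So $p$ fails to be isolated with probability at most $4/9+2/81<1/2$. □

### B. From isolation to a code

Isolation concerns only shortest paths, whereas symbols also travel along other paths. The next lemma shows that these unwanted contributions can all be cancelled.

*Lemma 3:* Let $H$ be a demand over an infinite field $K$, and let $c_e$ be the number of $p\in\mathcal A$ with $e\in\pi_p$. For any weights $\ell_e\ge0$, there is a linear $(1,B)$ code for $H$ over $K$ with

$$\sum_e\ell_eB_e\le136\sum_e\ell_ef(c_e).$$

**Proof:** Put $P_0=\mathcal A$. In round $i=0,1,\dots$, apply Lemma 2 to $P_i$ with fresh randomness, and let $P_{i+1}$ consist of the pairs not isolated. Then $\Pr[p\in P_i]\le2^{-i}$, so the process ends with probability one.

The expected number of paths of $P_i$ through $e$ is at most $2^{-i}c_e$. Let $B_e$ be the total number of slots on $e$ over all rounds. Jensen's inequality and the monotonicity of $j$ give

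$$\mathbb E B_e\le76\,j(c_e)^2\sum_{i\ge0}\sqrt{2^{-i}c_e}=76(2+\sqrt2)\,j(c_e)^2\sqrt{c_e}\le136f(c_e).$$

The last step uses $j(c)\le(4+\ln c)/\ln4$ for $c\ge1$. Fix a finite outcome for which $\sum_e\ell_eB_e$ is at most its expectation. For each $p$, choose a pair of schemes isolating it, with the corresponding node $v_p$, input $\sigma_p$ and output $\tau_p$.

We define a code with parameters $\zeta\in K$ and $\delta_p\in K$, $p\in\mathcal A$. Each slot carries one symbol.

- A forward slot of $e$ carries $\zeta^{w_e}$ times the sum of the inputs mapped to it.
- To form an output $\tau$, a node adds the backward slots on its incoming edges to which $\tau$ is mapped. For each $p$ with $\tau_p=\tau$, it also adds $\delta_p$ times the input $\sigma_p$. If $\tau$ is a slot of an edge $e$, the result is multiplied by $\zeta^{w_e}$.
- A terminal adds its outputs from all the backward schemes.

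A source symbol can reach a terminal's output only by crossing once from a forward scheme to a backward scheme. Hence, for $p'=(s',t')$, the coefficient of $X_{s'}$ at $t'$ is

$$\sum_{p\in\mathcal A}\delta_p\,U_{p,p'}(\zeta),\qquad U_{p,p'}(\zeta)=\sum_\pi\zeta^{w(\pi)}.\tag{4}$$

Here $w(\pi)$ is the length of $\pi$, and $\pi$ ranges over all paths from $s'$ to $t'$ that pass through $v_p$ and reach both $\sigma_p$ and $\tau_p$.

Regard $\zeta$ as an indeterminate, and divide column $p'$ of the square matrix $U$ by $\zeta^{w(\pi_{p'})}$. This gives a polynomial matrix $W$. The entry $W_{p,p'}(0)$ is $1$ if $\pi_{p'}$ is one of the paths in (4), and $0$ otherwise.

In particular, $W_{p,p}(0)=1$. If $p$ is isolated in round $i$, then $W_{p,p'}(0)=0$ for all $p'\in P_i\setminus\{p\}$. When the pairs are ordered by round, $W(0)$ is therefore triangular with unit diagonal. So $\det U$ is a nonzero polynomial, whatever the characteristic.

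Since $K$ is infinite, some $\zeta\in K$ makes $U$ invertible. We can then choose the $\delta_p$ so that the coefficient in (4) equals $H_{t',s'}$ for every $p'\in\mathcal A$. For pairs outside $\mathcal A$, both the coefficient and the demand are zero. □

### C. Proof of Theorem 1

We may assume that $\mathcal A$ is nonempty. Delete the edges with $c_e=0$, which does not change $\mathcal A$. Let $K=F$ if $F$ is infinite, and let $K$ be the algebraic closure of $F$ otherwise. Let $\mathcal B$ be the set of vectors $B$ for which $H$ has a linear $(1,B)$ code over $K$. It is nonempty by Lemma 3.

We claim that the convex hull of $\mathcal B$ meets the open convex set

$$O=\{b\in\mathbb R^E:\ b_e<140f(c_e)\text{ for all }e\}.$$

Suppose not. Then a hyperplane separates the two sets. Since $O$ is unbounded below in each coordinate, we obtain weights $\ell_e\ge0$, not all zero, with

$$\sum_e\ell_eB_e\ge140\sum_e\ell_ef(c_e)>0\qquad\text{for all }B\in\mathcal B.\tag{5}$$

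We use the standard linearization of a concave flow cost, and give edge $e$ the length $\ell_ef'(c_e)$. A small rational perturbation followed by scaling gives positive integer lengths $w_e$ with two properties. Distinct paths have distinct lengths, and every shortest path under $w$ is also shortest under the original lengths.

Let $c'_e$ be the loads of these shortest paths. They minimize the total length among all routings, so $\sum_e\ell_ef'(c_e)(c'_e-c_e)\le0$. By concavity,

$$\sum_e\ell_ef(c'_e)\le\sum_e\ell_e\bigl[f(c_e)+f'(c_e)(c'_e-c_e)\bigr]\le\sum_e\ell_ef(c_e).$$

Lemma 3 now contradicts (5), and the claim follows.

Since $O$ is open, it contains a convex combination of finitely many members of $\mathcal B$ with rational coefficients. Let $k$ be a common denominator of these coefficients. Using the corresponding codes on $k$ separate source symbols, in these proportions, gives the required code over $K$.

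If $F$ is finite, the coefficients of this code lie in an extension of $F$ of some finite degree $d$. Identify that extension with $F^d$. Since $H$ has entries in $F$, we obtain a linear $(dk,dB)$ code for $H$ over $F$. □

### D. Rate and traffic

Suppose that edge $e$ has capacity $C_e$. By Theorem 1, every demand can be met at rate one over every field if some routing satisfies $140f(c_e)\le C_e$ for all $e$. This is a multicommodity flow condition with capacities $f^{-1}(C_e/140)$. For unit capacities, we get the following.

*Corollary 4:* Let a directed acyclic network of unit-capacity edges have routing rate at least $\lambda$, where $0<\lambda\le1$. Over every field, every demand has a linear code of rate at least

$$\frac{\sqrt\lambda}{140\,(4+\ln(1/\lambda))^2}.$$

This applies to sum-networks and to multiple unicast. In the latter case, $\lambda$ still refers to all connected pairs, including those from different sessions.

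*Corollary 5:* Let a directed acyclic network have $M\ge1$ connected pairs, each joined by a path of at most $D$ edges. Over every field, every demand has a linear code with traffic at most $140(4+\ln M)^2\sqrt{DM|E|}$.

**Proof:** Route each pair on one such path. The loads are integers at most $M$, with sum at most $DM$. Apply Theorem 1 and the inequality $\sum_e\sqrt{c_e}\le\sqrt{|E|\sum_ec_e}$. □

With $n$ sources, $n$ terminals, $|E|=n^{1+o(1)}$ and $D=n^{o(1)}$, the traffic is at most $n^{3/2+o(1)}$.

### E. Optimality

Both corollaries are tight up to logarithmic factors, already for the sum. Part (a) below is essentially the example of [10], [11], and for $q=2$ it is the network $\mathcal S_3$ of [5]. We include its short proof. Part (b) adapts a tensor product construction of Find et al. [19].

*Theorem 6:* The following hold for arbitrary codes over a finite field, and for linear codes over any field.

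(a) For every $0<\lambda\le1$, there is a sum-network with routing rate at least $\lambda$ in which every code has rate less than $2\sqrt\lambda$.

(b) For every $n=4^d$ with $d\ge1$, there is a sum-network with $n$ sources, $n$ terminals, $(4d+2)n$ edges and no path of more than three edges, in which every code has traffic at least $n^{3/2}-n$.

**Proof:** If the messages on a set of edges determine $r$ freely varying source vectors, then the $B_e$ on that set add up to at least $rk$. This follows by counting over a finite field, and by dimension for linear codes.

(a) Let $q=\lfloor\lambda^{-1/2}\rfloor$. Take a source $s_I$ and a terminal $t_I$ for each $I\subseteq\{1,\dots,q\}$ of size one or two. Take bottleneck edges $(u_i,v_i)$ for $1\le i\le q$, and edges $(s_I,u_i)$ and $(v_i,t_I)$ for $i\in I$. Add a direct edge $(s_I,t_J)$ whenever $I\cap J=\emptyset$. Every pair is connected. Each bottleneck connects $q$ sources to $q$ terminals, so every load is at most $q^2\le1/\lambda$.

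The bottlenecks feeding $t_J$ do not depend on the sources joined directly to $t_J$. Running the decoder of $t_J$ with those sources set to zero shows that the bottleneck messages determine

$$Z_J=\sum_{I:\,I\cap J\ne\emptyset}X_I.$$

They therefore determine $X_{\{i,j\}}=Z_{\{i\}}+Z_{\{j\}}-Z_{\{i,j\}}$, and then each $X_{\{i\}}$. So $q$ edges determine $q(q+1)/2$ source vectors, and the rate is at most $2/(q+1)<2\sqrt\lambda$.

(b) Let $N=2^d$. Take sources $s_{i,a}$ and terminals $t_{j,b}$ for $1\le i,j\le N$ and $a,b\in\{0,1\}^d$. For each coordinate $\nu$ and each bit $\epsilon$, add:

- for each $i$, a node $u_{i,\nu,\epsilon}$ fed by all $s_{i,a}$ with $a_\nu=\epsilon$;
- for each $j$, a node $v_{j,\nu,\epsilon}$ feeding all $t_{j,b}$ with $b_\nu\ne\epsilon$;
- for all $i$ and $j$, an edge $(u_{i,\nu,\epsilon},v_{j,\nu,\epsilon})$.

For each $a$, also add a relay fed by all $s_{i,a}$ and feeding all $t_{j,a}$. Every pair is connected, and there are $(4d+2)n$ edges.

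Fix $i$ and $j$, and let $E_{ij}$ be the set of the $2d$ edges $(u_{i,\nu,\epsilon},v_{j,\nu,\epsilon})$. Set $X_{i',a}=0$ for all $i'\ne i$ and all $a$, and set $X_{i,0}=0$. The relay feeding $t_{j,b}$ now depends only on $X_{i,b}$, while the edges of $E_{ij}$ feeding $t_{j,b}$ do not depend on $X_{i,b}$.

As in (a), the messages on $E_{ij}$ determine $Z_b=\sum_{a\ne b}X_{i,a}$ for every $b$. Hence they determine the $N-1$ free vectors $X_{i,b}=Z_0-Z_b$. The $N^2$ sets $E_{ij}$ are disjoint, so the traffic is at least $N^2(N-1)=n^{3/2}-n$. □

### F. The need for cancellation

Finally, we show that forwarding and adding partial sums cannot give Theorem 1. The network uses the midpoint geometry behind the induced matchings of [20] and the hub labeling lower bound of [21].

*Theorem 7:* For every $n=2^{d^2}$ with $d\ge1$, there is a sum-network with $n$ sources, $n$ terminals, $n2^{O(d)}$ edges, paths of $O(d)$ edges, min-cut $1$ and routing rate at least $1/n$. Every cancellation-free code for it has rate at most $2^{O(d)}/n$ and traffic at least $n^2/2^{O(d)}$.

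**Proof:** Let $q=2^d$, so that $n=q^d$. We first describe a gadget. Let $I$ and $J$ be sets of size at most $2q$, let $\phi:I\times J\to\{0,\dots,4q^2\}$, and let $R$ be a set of integers. For $0\le i\le d$, layer $i$ consists of the nodes

$$(y_1,\dots,y_i,x_{i+1},\dots,x_d;\,h),\qquad y_\nu\in J,\quad x_\nu\in I,\quad 0\le h\le4iq^2.$$

Each node of layer $i-1$ has one outgoing edge for each $y_i\in J$. This edge replaces $x_i$ by $y_i$ and adds $\phi(x_i,y_i)$ to $h$. A node $(y;h)$ of layer $d$ has an edge to an exit node $y$ if $h\in R$.

There is exactly one path from $(x;0)$ to the exit $y$ if $\sum_i\phi(x_i,y_i)\in R$, and none otherwise. The gadget has $n2^{O(d)}$ edges.

Now index the sources by $x$ and the terminals by $z$, both in $\{0,\dots,q-1\}^d$. Let $\rho$ be a most frequent value of $\|x-z\|^2$, and call the pairs with this value *critical*. Their number $Z$ is at least $n^2/(dq^2)$. For each $y\in\{0,\dots,2q-2\}^d$, take an edge $e_y=(u_y,v_y)$. Use three gadgets with disjoint interiors to connect

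- $s_x$ to $t_z$ when $\|x-z\|^2\ne\rho$;
- $s_x$ to $u_y$ when $\|2x-y\|^2=\rho$;
- $v_y$ to $t_z$ when $\|2z-y\|^2=\rho$.

The identity

$$\|2x-y\|^2+\|2z-y\|^2=2\|x-z\|^2+2\|x+z-y\|^2$$

shows that a critical pair has exactly one path, and that this path uses $e_{x+z}$. Route the critical pairs on these paths and the other pairs through the first gadget. A node on the route of $(x,z)$ fixes, for each $i$, one of $x_i$, $z_i$ and $x_i+z_i$. So every load is at most $q^d=n$.

Consider a cancellation-free $(k,B)$ code. Index the rows of its transfer matrix by $(z,i)$ and the columns by $(x,i')$, where $1\le i,i'\le k$. An entry is $1$ if $i=i'$ and $0$ otherwise, so the entries add up to $kn^2$. Call an entry *critical* if $i=i'$ and $(x,z)$ is critical.

Let $S=\sum_yB_{e_y}$. No path uses two of the edges $e_y$. So the transfer matrix is the sum of a nonnegative contribution from the first gadget and $S$ matrices $b_\nu a_\nu^{T}$, one for each symbol on these edges. The vectors $a_\nu$ and $b_\nu$ are nonnegative. Let $m_\nu$ be the sum of the critical entries of $b_\nu a_\nu^T$. The first gadget contributes nothing to critical entries, so $\sum_\nu m_\nu=kZ$.

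A symbol on $e_y$ contributes only to the critical entries with $x+z=y$. These lie in distinct rows and distinct columns, and each contribution is at most $1$. Summing over these entries, the Cauchy–Schwarz inequality gives

$$\|a_\nu\|_1\|b_\nu\|_1\ge\Bigl(\sum\sqrt{a_\nu(x,i)\,b_\nu(z,i)}\Bigr)^2\ge m_\nu^2.$$

The left side is the sum of all entries of $b_\nu a_\nu^T$. Hence $kn^2\ge\sum_\nu m_\nu^2\ge(kZ)^2/S$, and

$$\frac Sk\ge\frac{Z^2}{n^2}\ge\frac{n^2}{d^2q^4}=\frac{n^2}{2^{O(d)}}.$$

This bounds the traffic. There are at most $2^dn$ edges $e_y$, so the bound on the rate follows. □

On these networks, cancellation-free codes and the bounds of [12] give rate at most $n^{-1+o(1)}$. Corollary 4 gives rate $\Omega(n^{-1/2}/\log^2n)$ over every field. Similarly, Corollary 5 reduces the traffic from $n^{2-o(1)}$ to $n^{3/2+o(1)}$.

## IV. DISCUSSION

Over any finite field, the rate guaranteed for the sum in acyclic networks of routing rate $\lambda$ is $\lambda^{1/2+o(1)}$ as $\lambda\to0$. The same holds for linear codes over $\mathbb R$ and $\mathbb C$. The characteristic can decide whether a particular network is solvable, but it does not affect this exponent.

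The flow condition is sufficient and not necessary. For example, a multicast network with many terminals can have a small routing rate and capacity one. We have not optimized the constant in Theorem 1, and the stated bound improves on routing only for very large loads.

We do not know whether the logarithmic factor can be removed. Our codes over $\mathbb R$ and $\mathbb C$ assume exact arithmetic. It would be of interest to know whether the square-root law survives noise and power constraints on analog links.
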